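# Concentrability Thresholds for Envy-free Policy Teaching with Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of envy-free (EF) policy teaching when the teacher can pay bonuses but cannot impose penalties. Gan, Majumdar, Radanovic, and Singla proved that a fair scheme exists if the agents share a discount factor. They left open the price of fairness (PoF) when the cost is the teacher's cumulative payment. We give tight bounds on both existence and price in terms of the *concentrability* $\kappa$, which bounds how many times more often a state can be visited than it is under the target policy.

1. With $k\ge2$ distinct discount factors, an EF scheme exists whenever $\kappa<k/(k-1)$. For every $\kappa>k/(k-1)$, some instance with $k$ discount factors has none.
2. With $n$ agents and a common discount factor $\gamma$, the price of EF has a phase transition at $\kappa=2$. For $\kappa<2$, its supremum over MDPs of all sizes is exactly $n/(2-\kappa)$. For $\kappa\ge2$, it is $\Theta(n\kappa m/(1-\gamma))$, where $m$ is the number of state-action pairs.
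3. The price of weak EF is exactly $n$ with a common discount factor. An arbitrarily small difference in discount factors can raise it to about $n/(1-\gamma)$.

## 1 Introduction

A teacher who wants several agents to adopt a policy can offer each of them bonuses for following it. If the offers are personalized, an agent may prefer someone else's. Gan et al. [1] formalized this concern through three notions of envy-freeness. When penalties are forbidden, they showed that fair offers exist for agents with a common discount factor and can fail to exist otherwise. They also found tight bounds on the PoF when the cost of an offer is its Euclidean norm.

Consider a platform that pays couriers to follow a routing policy. Its expense is the money it pays out, so a bonus at a rarely visited location is cheap even if it is large. Gan et al. report that they first conjectured that bounds like theirs hold for this cumulative payment. They then observed that other quantities, such as the initial state distribution, might matter, and posed the analysis as an open problem. We solve this problem for non-negative bonuses and a common discount factor, and we extend the analysis to different discount factors.

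### 1.1 Approach and Results

Our main parameter is the concentrability $\kappa\ge1$. It depends on the dynamics, the initial distribution, the target policy, and the discount factors, but not on the rewards. We assume that the target policy visits every state with positive probability. We write $\lambda=1/(1-\gamma)$.

- *Existence.* If there are $k$ distinct discount factors and $(k-1)\kappa<k$, one bonus function teaches all the agents, however many they are and however far apart their discount factors lie. The constant $k/(k-1)$ is optimal for every $k\ge2$. Above it, we construct an instance with $2k+1$ states and identical rewards that has no EF scheme.
- *Price of Fairness.* With a common discount factor, the price of EF is bounded independently of the horizon and the size of the MDP if and only if $\kappa<2$. From $\kappa=2$ onward it is linear in $m$. The $\sqrt m$ dependence of [1] therefore fails for payments even when no policy can more than double the visits to any state. We also find the exact price in terms of the smallest initial probability.
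- *Different Discount Factors.* We bound the price below the existence threshold, with an optimal constant when all discount factors differ. We also show that the price of weak EF is discontinuous in the discount factors.

### 1.2 Related Work

**Policy Teaching.** Policy teaching through incentives was studied in [2, 3], and reward shaping under a budget in [4]. Savas et al. [5] study the complexity of minimizing payments to an agent of unknown type. Bahmani et al. [6] study welfare in MDPs with several discount factors.

The closest work is [1], whose model we use. We also borrow three of its ideas: a bonus that raises all state values equally, hard instances with one reluctant agent and many indifferent ones, and the two-state comparison in its non-existence proof. We know of no earlier tight bounds for payments in this model, and of no existence result based on concentrability.

**Fair Division and Contracts.** Halpern and Shah [7] remove envy from allocations with subsidies. Recent work bounds the price of envy-free contracts with subsidies [8] and of equal-pay contracts [9]. These models have no state dynamics. Dualizing a minimum-payment program is a standard step in contract design [10].

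**Concentrability.** Ratios of visitation frequencies are a standard tool in reinforcement learning [11, 12], where they typically enter error bounds as multiplicative factors. Here, particular numerical values of the ratio separate different regimes.

## 2 Preliminaries

There are $n\ge2$ agents, a finite set $S$ of non-terminal states, and a finite action set $A$ with $|A|\ge2$. The transition probabilities $P(s,a,\cdot)$ sum to at most one. With the remaining probability the process terminates, after which no reward or bonus is received, as in [1]. The initial distribution is $\mathbf z$. The target policy $\pi^\star$ is deterministic and has transition matrix $P^\star$.

Agent $i$ has a reward function $R_i$ and a discount factor $\gamma_i\in(0,1)$. Let
$$\lambda_i=\frac1{1-\gamma_i},\qquad \Lambda=\sum_i\lambda_i,\qquad \lambda_{\min}=\min_i\lambda_i .$$
An *environment* consists of all these data except the rewards.

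The teacher adds a non-negative bonus function $\delta_i$ to $R_i$. Let $\rho_i^\pi(\delta_j)$ be agent $i$'s expected discounted reward under policy $\pi$ and rewards $R_i+\delta_j$. Fix $\epsilon>0$. Following [1], a scheme $\delta=(\delta_i)_i$ is *feasible* if
$$Q_i^{\pi^\star}(s,\pi^\star(s)\mid\delta_i)\ge Q_i^{\pi^\star}(s,a\mid\delta_i)+\epsilon\quad\text{for all } i,\ s,\ a\ne\pi^\star(s). \tag{1}$$
The scheme is

- *weakly envy-free* (WEF) if $\rho_i^{\pi^\star}(\delta_i)\ge\rho_i^{\pi^\star}(\delta_j)$ for all $i,j$;
- *envy-free* (EF) if $\rho_i^{\pi^\star}(\delta_i)\ge\max_\pi\rho_i^{\pi}(\delta_j)$ for all $i,j$;
- *strongly envy-free* (SEF) if all the $\delta_i$ are equal.

For feasible schemes, SEF implies EF, and EF implies WEF. Deleting bonuses on non-target actions preserves feasibility and each fairness notion. We therefore treat $\delta_i$ as a column vector in $\mathbb R^S_{\ge0}$ that lists the bonuses on target actions.

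**Occupancy Measures.** Let $\mu_i^\pi(s,a)=\sum_t\gamma_i^t\Pr^\pi(s_t=s,a_t=a)$ and $\mu_i^\pi(s)=\sum_a\mu_i^\pi(s,a)$. We use the following standard fact [13, Chapter 3]. As $\pi$ ranges over all policies, including randomized and history-dependent ones, $\mu_i^\pi$ ranges over exactly the non-negative solutions of
$$\sum_a\mu(s,a)=\mathbf z(s)+\gamma_i\sum_{s',a}\mu(s',a)P(s',a,s)\qquad(s\in S). \tag{2}$$
These solutions form the convex hull of the measures of the deterministic stationary policies.

Put $N_i=(I-\gamma_iP^\star)^{-1}$. The row vector $\mu_i=\mathbf zN_i$ is the state occupancy of $\pi^\star$. **We assume throughout that $\mu_i(s)>0$ for every $s$.**

**Cost Measure.** The *cumulative payment* of a scheme is $\sum_i\mu_i\delta_i$. Let $C_i$ be the least value of $\mu_i\delta_i$ subject to agent $i$'s constraints in (1). The *price* of a fairness notion in an instance is the least payment of a feasible fair scheme, divided by $\sum_iC_i$. It is infinite if there is no such scheme. When discussing prices, we exclude instances with $\sum_iC_i=0$, in which no bonus is needed.

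## 3 Deviations and Concentrability

Let $d_i=\mu_i/\lambda_i$ be the normalized target occupancy, and let $\underline d(s)=\min_id_i(s)$.

**Definition 3.1 (Concentrability).** An environment has *concentrability at most* $\kappa$ if $\mu_i^\pi(s)/\lambda_i\le\kappa\,\underline d(s)$ for all $i$, $\pi$, and $s$.

Necessarily $\kappa\ge1$. With a common discount factor, the condition reads $\mu^\pi(s)\le\kappa\mu(s)$. As an example, suppose there is no termination, and $\mathbf z$ and all rows $P(s,a,\cdot)$ lie between $\nu$ and $\kappa\nu$ for some positive vector $\nu$. Then the concentrability is at most $\kappa$ for all discount factors.

Let $D=\{(s,a):a\ne\pi^\star(s)\}$ be the set of deviations, and let $r_i(s)=R_i(s,\pi^\star(s))$. Define a $D\times S$ matrix $B_i$ and a column vector $g_i\in\mathbb R^D$ by
$$B_i((s,a),x)=N_i(s,x)-\gamma_i\sum_{s'}P(s,a,s')N_i(s',x),$$
$$g_i(s,a)=\epsilon+R_i(s,a)-(B_ir_i)(s,a).$$
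The entry $B_i((s,a),x)$ is the discounted number of bonuses at $x$ that are lost by deviating once at $(s,a)$. It can be negative.

The *flux* of a policy $\pi$ for agent $i$ is the restriction of $\mu_i^\pi$ to $D$, written as a row vector.

**Lemma 3.2.** *Suppose the concentrability is at most $\kappa$. For each agent $i$:*

*(a) Agent $i$'s constraints in (1) are equivalent to $B_i\delta_i\ge g_i$.*

*(b) The set of fluxes is $F_i=\{f\ge0:fB_i\le\mu_i\}$, which is therefore compact. A policy $\pi$ with flux $f$ has occupancy $\mu_i-fB_i$ on the target actions, and*
$$\rho_i^\pi(\delta_j)-\rho_i^{\pi^\star}(\delta_j)=f(g_i-\epsilon\mathbf 1-B_i\delta_j).$$

*(c) If $f\ge0$, $t>0$, and $fB_i\le t\mu_i$, then $fg_i\le tC_i$ and $t\mu_i-fB_i\le\kappa t\lambda_i\underline d$.*

*Proof.* (a) The value function of $\pi^\star$ is $N_i(r_i+\delta_i)$. Hence the two Q-values in (1) differ by $(B_i(r_i+\delta_i))(s,a)-R_i(s,a)$.

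(b) Split a vector on $S\times A$ into its target part $e$ and its part $f$ on $D$. Equation (2) becomes
$$e(I-\gamma_iP^\star)=\mathbf z-\sum_{(s,a)\in D}f(s,a)\big(\mathbf 1_s-\gamma_iP(s,a,\cdot)\big).$$
Multiplying by $N_i$ gives the equivalent equation $e=\mu_i-fB_i$. So $f\ge0$ is a flux exactly when this $e$ is non-negative. The reward of the policy is $e(r_i+\delta_j)+\sum_Df(s,a)R_i(s,a)$, which gives the formula.

(c) For an optimal single-agent bonus $\delta_i$, we have $fg_i\le fB_i\delta_i\le t\mu_i\delta_i=tC_i$. Moreover, $f/t$ is the flux of some policy $\pi$. By (b), $\mu_i(s)-(fB_i)(s)/t\le\mu_i^\pi(s)\le\kappa\lambda_i\underline d(s)$. □

Each $C_i$ is finite, because the vector $h_i=(I-\gamma_iP^\star)\mathbf 1$ satisfies
$$h_i\ge0,\qquad B_ih_i\ge(1-\gamma_i)\mathbf 1,\qquad \mu_ih_i=1. \tag{3}$$
Up to scaling, $h_i$ is the bonus used in [1, Theorem 4.3].

The next lemma shows that EF is close to SEF in the environments that we use for our EF lower bounds.

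**Lemma 3.3.** *If $\mu_1,\dots,\mu_n$ are proportional to one another, every EF scheme satisfies $B_i\delta_j\ge g_i-\epsilon\mathbf 1$ for all $i,j$.*

*Proof.* WEF gives $\mu_i\delta_i\ge\mu_i\delta_j$ and $\mu_j\delta_j\ge\mu_j\delta_i$. By proportionality both are equalities. Hence $\rho_i^{\pi^\star}(\delta_j)=\rho_i^{\pi^\star}(\delta_i)\ge\rho_i^\pi(\delta_j)$ for all $\pi$. By Lemma 3.2(b), $f(g_i-\epsilon\mathbf 1-B_i\delta_j)\le0$ for all $f\in F_i$. Since $\mu_i>0$, the set $F_i$ contains a positive multiple of every unit vector. □

**Test Rewards.** For a state $x$ and $M>0$, define the reward profile $R^{x,M}$ as follows. Every agent receives $0$ for target actions and $-\epsilon$ for deviations, except that agent 1 receives $-M$ for the target action at $x$. Then
$$g_1=MB_1(\cdot,x),\qquad g_i=0\ \ (i\ge2),\qquad 0<\sum_iC_i=C_1\le M\mu_1(x). \tag{4}$$
The upper bound holds because a bonus of $M$ at $x$ is feasible for agent 1. Positivity holds because $N_1(s',x)\le N_1(x,x)$ for all $s'$. This makes $g_1(x,a)$ positive, so the zero bonus is infeasible.

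## 4 Existence of Fair Solutions

By Lemma 3.2(a), the cheapest feasible SEF scheme minimizes $(\sum_i\mu_i)b$ subject to $b\ge0$ and $B_ib\ge g_i$ for all $i$. The dual program is
$$\max\ \sum_if^ig_i\qquad\text{subject to}\qquad\sum_if^iB_i\le\sum_i\mu_i,\quad f^i\ge0. \tag{5}$$

**Theorem 4.1.** *Suppose the discount factors take $k$ distinct values and the concentrability is at most $\kappa$, where $(k-1)\kappa<k$. Then a feasible, non-negative SEF scheme exists for all rewards.*

*Proof.* The feasible set of (5) contains zero. By strong duality, it suffices to show that this set is bounded.

Fix a feasible $(f^i)_i$ and group the agents into $k$ classes by discount factor. For a class $c$, write $B_c,d_c,\lambda_c,F_c$ for the data shared by its members. Put $f^c=\sum_{i\in c}f^i$ and $\Lambda_c=\sum_{i\in c}\lambda_i$. Let $t_c$ be the least number such that
$$t_c\ge\Lambda_c\quad\text{and}\quad f^cB_c\le t_cd_c .$$
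Let $t=\max_ct_c$ and $T=\sum_ct_c$. We claim that
$$t\le\frac{\Lambda}{k-(k-1)\kappa}. \tag{6}$$

Let $c_0$ be a class with $t_{c_0}=t$. If $t=\Lambda_{c_0}$, then (6) holds because $\kappa\ge1$. Otherwise, minimality gives a state $s$ with $(f^{c_0}B_{c_0})(s)=t\,d_{c_0}(s)$. At this state,
$$(T-\Lambda)\,\underline d(s)\le\sum_c(t_c-\Lambda_c)d_c(s)\le\sum_c\big(t_cd_c-f^cB_c\big)(s)\le\kappa(T-t)\,\underline d(s).$$
The second inequality is the constraint of (5). In the third, the term of $c_0$ is zero, and Lemma 3.2(c) bounds each other term by $\kappa t_c\underline d(s)$. Therefore
$$t-\Lambda\le(\kappa-1)(T-t)\le(\kappa-1)(k-1)t,$$
which proves (6).

Finally, $0\le f^i\le f^c$ for $i\in c$, and $f^c\in(t/\lambda_c)F_c$. Since each $F_c$ is compact, the feasible set is bounded. □

For $k=1$, the condition holds for every $\kappa$, in agreement with [1, Theorem 4.3]. For every $k\ge2$, the constant cannot be increased.

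**Theorem 4.2.** *For every $k\ge2$ and $\kappa>k/(k-1)$, there is an instance with concentrability at most $\kappa$ that has no feasible, non-negative EF scheme. It has $k$ agents with the same reward function, $2k+1$ states, and two actions.*

The construction is a line of waiting rooms with $k$ shortcuts. Each shortcut matters on the time scale of just one agent. No agent can combine the effects of several shortcuts, but a common bonus must withstand all of them.

**Construction.** Fix $\beta>1$ and $\eta\in(0,1)$. Put $\varphi_0=1$ and $p_0=0$, and for $j\in[k]$ put
$$\varphi_j=\beta^{1-j},\qquad p_j=(1-1/\beta)\varphi_j .$$
Then $\varphi_j=p_j+\varphi_{j+1}$ for $0\le j<k$, and $\sum_jp_j<1$.

The states are *rooms* $w_0,\dots,w_k$ and *gates* $s_1,\dots,s_k$. Define transition weights $\widetilde P$ as follows.

| State | Action | Weights |
|---|---|---|
| $w_0$ | either | $p_j$ to each $s_j$ |
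| $w_j$, $0<j<k$ | either | $\eta^{2j}$ to $w_{j-1}$, and $1-\eta^{2j}$ to $w_j$ |
| $w_k$ | either | $\eta^{2k}$ to $w_{k-1}$, and $1$ to $w_k$ |
| $s_j$ | target | $1$ to $w_j$ if $j<k$, and none if $j=k$ |
| $s_j$ | shortcut | $1$ to $w_{j-1}$ |

Let $P=\widetilde P/(1+\eta^{2k})$, whose rows sum to at most one. For $i\in[k]$, let
$$\theta_i=\eta^{2i-1},\qquad\gamma_i=(1-\theta_i)(1+\eta^{2k}).$$
Then $0<\gamma_1<\dots<\gamma_k<1$ and $\gamma_iP=(1-\theta_i)\widetilde P$. The initial distribution $\mathbf z$ is proportional to the vector with entries $\varphi_j\eta^{-2j}$ at $w_j$ and $p_j$ at $s_j$.

Let $f^i$ be agent $i$'s flux for the policy that deviates only at $s_i$, where it always takes the shortcut. Since $\mathbf z(s_i)>0$, we have $f^i\ne0$. Define
$$\psi(s)=\frac1{\mathbf z(s)}\sum_{i=1}^k\theta_i(f^iB_i)(s).$$
The following lemma is proved in Appendix A.

**Lemma 4.3.** *In this environment, $\mu_i=\mathbf z/\theta_i$ and $\psi(w_k)=0$. As $\eta\to0$ with $k$ and $\beta$ fixed:*

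*(a) $\lambda_i\theta_i\to1$, and the concentrability is at most $\beta+o(1)$;*

*(b) $\psi(s_j)\to k-(k-1)\beta$ for $j\in[k]$, and $\psi(w_j)\to-(k-j)(\beta-1)$ for $0\le j<k$.*

*Proof of Theorem 4.2.* Choose $\beta$ with $k/(k-1)<\beta<\kappa$. By Lemma 4.3, for small $\eta$ the concentrability is at most $\kappa$ and $\psi\le0$ at every state.

Give every agent reward $0$ for target actions and $1$ for deviations, so that $g_i=(1+\epsilon)\mathbf 1$. Suppose $\delta$ is a non-negative EF scheme. The vectors $\mu_i$ are proportional, so Lemma 3.3 gives $B_i\delta_1\ge\mathbf 1$ for all $i$. Hence
$$0\ge\sum_s\mathbf z(s)\psi(s)\delta_1(s)=\sum_i\theta_if^iB_i\delta_1\ge\sum_i\theta_if^i\mathbf 1>0,$$
a contradiction. □

With two discount factors, weakening EF to WEF does not move the threshold. The proof adapts the example in [1, Theorem 4.2].

**Theorem 4.4.** *For every $n\ge2$ and $\kappa>2$, some instance with two distinct discount factors and concentrability at most $\kappa$ has no feasible, non-negative WEF scheme.*

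*Proof.* There are two states $x,y$, each initial with probability $1/2$. Fix $\xi\in(0,1)$ and $q\in[0,1]$. The target action at $x$ stays at $x$. The target action at $y$ stays at $y$ with probability $1-\xi$ and otherwise terminates. The other action changes state with probability $q$ and otherwise terminates.

Agent 1 has discount factor $\gamma_1$, and all others have $\gamma_2<\gamma_1$. Put $\sigma_i=1/(1+\xi(\lambda_i-1))$, so that $\sigma_1<\sigma_2<1$. Then
$$N_i=\lambda_i\operatorname{diag}(1,\sigma_i),\qquad\mu_i=\tfrac{\lambda_i}{2}(1,\sigma_i).$$
An agent can be in a given state only if it started there or survived its first deviation. This has probability at most $(1+q)/2$, so the concentrability is at most $(1+q)/\sigma_1$.

Use the rewards $R^{y,1}$, and suppose that $\delta_i=(x_i,y_i)$ is a feasible WEF scheme. WEF between agents 1 and 2 gives
$$\sigma_1(y_2-y_1)\le x_1-x_2\le\sigma_2(y_2-y_1).$$
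Thus $y_2\ge y_1$ and $x_1\ge x_2$. Feasibility for agent 2 at $x$ gives $x_2\ge\gamma_2q\sigma_2y_2$. Together with feasibility for agent 1 at $y$, we obtain
$$x_1\ge\gamma_2q\sigma_2y_1,\qquad\sigma_1y_1\ge\sigma_1+\gamma_1qx_1. \tag{7}$$
These inequalities have no non-negative solution if $\gamma_1\gamma_2q^2\sigma_2\ge\sigma_1$.

Choose $b>0$ with $2(1+2b)<\kappa$. Set $q=1$, $\lambda_1=2\lambda_2$, and $\xi=b/\lambda_2$. As $\lambda_2\to\infty$, we have $\gamma_1\gamma_2\sigma_2/\sigma_1\to(1+2b)/(1+b)>1$ and $2/\sigma_1\to2(1+2b)<\kappa$. A large $\lambda_2$ therefore gives the required instance. □

## 5 Price of Fairness

We first consider a common discount factor $\gamma=1-1/\lambda$. Let $\mathrm{PoEF}(n,m,\lambda,\kappa)$ be the supremum of the price of EF over instances with $n$ agents, $|S||A|\le m$, and concentrability at most $\kappa$. Define PoWEF and PoSEF likewise. All prices refer to non-negative schemes and cumulative payments.

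**Theorem 5.1.** *Let $n\ge2$, $m\ge8$, $\lambda>1$, and $\kappa\ge1$. With a common discount factor, $\mathrm{PoWEF}=n$ and $\mathrm{PoEF}=\mathrm{PoSEF}$. Moreover,*
$$\frac{n}{2-\kappa+8/(\lambda m)}\le\mathrm{PoEF}\le n\cdot\min\Big\{\frac1{2-\kappa},\frac{\kappa\lambda m}2\Big\}\qquad\text{if }\kappa<2,$$
$$\frac{n\kappa\lambda m}{24}\le\mathrm{PoEF}\le\frac{n\kappa\lambda m}{2}\qquad\text{if }\kappa\ge2.$$

The bounds match up to an absolute constant for all values of the parameters. For $\kappa<2$ and any fixed $\lambda$, the price tends to exactly $n/(2-\kappa)$ as $m\to\infty$.

The proof is in Appendix B. The lower bounds use two parallel lanes between which a deviating agent can switch. Agent 1 needs a bonus at the end of one lane. That bonus tempts the other agents to enter the lane, and paying them to stay out tempts agent 1 to leave it. A fair teacher ends up paying once for every possible switch.

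If a switch succeeds with probability $q$, the concentrability is at most $1+q$, and the payments add up like $1+q+q^2+\cdots$. This series diverges when $1+q$ reaches $2$. The upper bound shows that no MDP makes the payments diverge earlier.

We also determine the dependence on the initial distribution that Gan et al. anticipated.

**Theorem 5.2.** *Let $0<\zeta\le1/2$. Over instances with $n$ agents, a common discount factor $\gamma$, and $\mathbf z(s)\ge\zeta$ for all $s$, the prices of EF and SEF both have supremum*
$$n\cdot\frac{\gamma+(1-\gamma)\zeta}{(1-\gamma^2)\,\zeta}.$$
*The supremum is approached in a deterministic MDP with two states.*

In particular, no function of $n$, $m$, and $\lambda$ alone bounds these prices.

| Cost and restriction | PoWEF | PoEF and PoSEF |
|---|---|---|
| Euclidean norm [1] | $\Theta(\lambda n\sqrt m)$ | $\Theta(\lambda^2n\sqrt m)$ |
| Payment, $\kappa<2$, $m$ unrestricted | $n$ | $n/(2-\kappa)$ |
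| Payment, $\kappa\ge2$ | $n$ | $\Theta(n\kappa\lambda m)$ |
| Payment, $\mathbf z\ge\zeta$ | $n$ | $n\,\frac{\gamma+(1-\gamma)\zeta}{(1-\gamma^2)\zeta}$ |

Table 1: The PoF with non-negative bonuses and a common discount factor.

### 5.1 PoF with Different Discount Factors

The quantity $k-(k-1)\kappa$ from Theorem 4.1 also controls the price. The factor $n$ is replaced by $\Lambda/\lambda_{\min}$, which equals $n$ when the discount factors agree.

**Theorem 5.3.** *Suppose there are $k\ge2$ distinct discount factors and the concentrability is at most $\kappa<k/(k-1)$. Then the prices of WEF, EF, and SEF are at most*
$$\frac{\Lambda}{\lambda_{\min}}\cdot\frac1{(2-\kappa)\,(k-(k-1)\kappa)}.$$
*If $k=n$, they are at most*
$$\frac{\Lambda}{\lambda_{\min}}\cdot\frac1{n-(n-1)\kappa}.$$
*For EF and SEF, and every $1<\kappa<n/(n-1)$, the coefficient $1/(n-(n-1)\kappa)$ in the second bound cannot be replaced by a smaller number.*

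Finally, the low price of WEF in Theorem 5.1 requires the discount factors to be exactly equal.

**Theorem 5.4.** *Fix any discount factors $\gamma_1>\gamma_2=\dots=\gamma_n$ and any $1<\kappa\le2$. Over two-state instances with concentrability at most $\kappa$, the supremum of the price of WEF is at least*
$$\frac{\Lambda}{\lambda_1}\cdot\frac1{1-\gamma_2(\kappa-1)}.$$

At $\kappa=2$, this bound tends to $n\lambda_2$ as $\gamma_1\downarrow\gamma_2$, whereas the price is at most $n$ when $\gamma_1=\gamma_2$. Both theorems are proved in Appendix C.

## 6 Conclusion

We identified two thresholds for fair teaching with bonuses. With $k\ge2$ discount factors, the guarantee that EF schemes exist ends at concentrability $k/(k-1)$. With one discount factor, the guarantee of a price independent of the horizon and the size of the MDP ends at concentrability $2$. We have not decided existence at exactly $\kappa=k/(k-1)$. For WEF with at most $k$ discount factors, $k\ge3$, our results only place the existence threshold between $k/(k-1)$ and $2$.

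**Limitations.** Bonuses depend only on the current state and action, as in [1]. Concentrability below $2$ is a strong restriction, although our lower bounds show that the guarantees do not extend past the stated thresholds. The example in Theorem 4.2 uses widely separated horizons, so it does not give the threshold for each fixed profile of discount factors. When discount factors differ, we discount each payment at its recipient's rate. The existence results do not depend on this convention.

## References

[1] J. Gan, R. Majumdar, G. Radanovic, and A. Singla. Envy-free policy teaching to multiple agents. In *NeurIPS*, 2022.

[2] H. Zhang and D. C. Parkes. Value-based policy teaching with active indirect elicitation. In *AAAI*, 2008.

[3] H. Zhang, D. C. Parkes, and Y. Chen. Policy teaching through reward function learning. In *EC*, 2009.

[4] O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler. Principal-agent reward shaping in MDPs. In *AAAI*, 2024.

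[5] Y. Savas, V. Gupta, and U. Topcu. On the complexity of sequential incentive design. arXiv:2007.08548, 2020.

[6] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

[7] D. Halpern and N. Shah. Fair division with subsidy. In *SAGT*, 2019.

[8] M. Castiglioni, J. Chen, and Y. Li. Strict fairness at what cost? Envy-free contracts with subsidies. arXiv:2606.25431, 2026.

[9] M. Feldman, Y. Gal-Tzur, T. Ponitka, and M. Schlesinger. Equal-pay contracts. arXiv:2601.15478, 2026.

[10] P. Dütting, T. Roughgarden, and I. Talgam-Cohen. Simple versus optimal contracts. In *EC*, 2019.

[11] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[12] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

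[13] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

## A Existence of Fair Solutions

*Proof of Lemma 4.3.* The identities $\varphi_j=p_j+\varphi_{j+1}$ show that $\mathbf z$ is invariant under the weights of the target actions. Hence $\mu_i=\sum_t(1-\theta_i)^t\mathbf z=\mathbf z/\theta_i$. Also $1/\lambda_i=\theta_i-\eta^{2k}(1-\theta_i)$ and $\eta^{2k}/\theta_i\le\eta$, so $\lambda_i\theta_i\to1$.

**Flow equations.** Fix an agent $i$ and a deterministic stationary policy $\pi$. Its state occupancy depends only on the set $G\subseteq[k]$ of gates at which it takes the shortcut. Put $u(s)=\mu_i^\pi(s)/\mu_i(s)$ and $u_j=u(w_j)$.

No other state leads to $w_k$, so $u_k=1$. By (2), all gates have the same value
$$v:=u(s_j)=\theta_i+(1-\theta_i)u_0 .$$
For $0\le j<k$, equation (2) at $w_j$ rearranges to
$$u_j=\alpha_j+(1-\alpha_j)\frac{I_j}{\varphi_j},\qquad\alpha_j=\frac{\theta_i}{\theta_i+(1-\theta_i)\eta^{2j}},$$
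where the inflow is
$$I_j=\varphi_{j+1}u_{j+1}+v\big(p_j\mathbb 1[j\notin G]+p_{j+1}\mathbb 1[j+1\in G]\big).$$

**The limit.** These equations form a square linear system in $(v,u_0,\dots,u_k)$. As $\eta\to0$, we have $\alpha_j\to0$ for $j<i$ and $\alpha_j\to1$ for $j\ge i$. The coefficients therefore converge to those of the system
$$v=u_0,\qquad u_j=1\ \ (j\ge i),\qquad\varphi_ju_j=I_j\ \ (j<i).$$
Summing the last group from $j$ to $i-1$ gives the equivalent equations
$$\varphi_ju_j=\varphi_i+v\big(\varphi_j-\varphi_i-p_j\mathbb 1[j\in G]+p_i\mathbb 1[i\in G]\big)\qquad(j<i).$$
Using $v=u_0$, the equation for $j=0$ reads $v(\varphi_i-p_i\mathbb 1[i\in G])=\varphi_i$. So the limiting system has exactly one solution:
$$v=\begin{cases}\beta,&i\in G,\\1,&i\notin G,\end{cases}\qquad u_j=\begin{cases}v\big(1-\mathbb 1[j\in G]\,p_j/\varphi_j\big),&j<i,\\1,&j\ge i.\end{cases} \tag{8}$$
Its matrix is thus nonsingular, and the solutions for $\eta>0$ converge to (8).

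**Part (a).** All values in (8) are at most $\beta$. There are finitely many pairs $(i,G)$, and every occupancy measure is a convex combination of deterministic stationary ones. Hence $\mu_i^\pi(s)\le(\beta+o(1))\mu_i(s)$ uniformly in $i$, $\pi$, and $s$. Since $d_i(s)/d_j(s)=\lambda_j\theta_j/(\lambda_i\theta_i)\to1$, the concentrability is at most $\beta+o(1)$.

**Part (b).** Take $G=\{i\}$. By Lemma 3.2(b),
$$\frac{\theta_i(f^iB_i)(s)}{\mathbf z(s)}=1-u(s)\,\mathbb 1[s\ne s_i].$$
This equals $1$ at $s_i$ and $0$ at $w_k$. By (8), it tends to $1-\beta$ at the other gates and at the rooms $w_j$ with $j<i$. It tends to $0$ at the remaining rooms. Summing over $i$ proves (b) and gives $\psi(w_k)=0$. □

## B PoF Bounds

Except in Lemma B.3, the agents in this appendix share a discount factor, and we drop the agent index from $\mu,N,B,F,h$. Let $B^+$ be the entrywise positive part of $B$, and define
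$$\tau=\max_{x\in S}\ \max_{f\in F}\ \frac{(fB^+)(x)}{\mu(x)}.$$
This number determines the worst price in each environment.

**Lemma B.1.** *Fix an environment with a common discount factor. The supremum of the price over all rewards is $n$ for WEF, and $n\tau$ for both EF and SEF.*

*Proof.* A scheme is WEF exactly when all payments $\mu\delta_i$ are equal. By (3), adding a positive multiple of $h$ raises an agent's payment by any desired amount and preserves feasibility. The least WEF payment is therefore $n\max_iC_i$. The price is at most $n$, with equality for test rewards.

For the upper bound on SEF, and hence on EF, let $(f^i)_i$ be feasible in (5). Then $f=\frac1n\sum_if^i$ belongs to $F$, and
$$f^iB\le f^iB^+\le nfB^+\le n\tau\mu .$$
By Lemma 3.2(c), the dual objective is at most $n\tau\sum_iC_i$. Strong duality gives the bound.

For the lower bound on EF, and hence on SEF, let $x$ and $f$ attain $\tau$ and use the rewards $R^{x,M}$. Apply Lemma 3.3 to agents 1 and 2. By (4), every EF scheme satisfies $B\delta_j\ge MB^+(\cdot,x)-\epsilon\mathbf 1$ for all $j$. Thus
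$$\mu\delta_j\ge fB\delta_j\ge M\tau\mu(x)-\epsilon f\mathbf 1 .$$
Sum over $j$, use $\sum_iC_i\le M\mu(x)$, and let $M\to\infty$. □

### B.1 Lower Bounds

**Lemma B.2.** *Let $L\ge2$ be an integer, $\lambda>1$, and $\kappa\ge1$. Over environments with $2L$ states, two actions, and concentrability at most $\kappa$,*
$$\sup\tau\ge\frac1{2-\kappa+1/(L\lambda)}\quad\text{if }\kappa<2,\qquad\quad\sup\tau\ge\frac{\kappa L\lambda}3\quad\text{if }\kappa\ge2.$$

*Proof.* Fix $p\in(0,1/2]$, $q\in[0,1]$, and $\eta\in(0,1)$. There are two lanes $x_1,\dots,x_L$ and $y_1,\dots,y_L$, and we call the index the *level*. The process starts at $x_1$ with probability $p$ and at $y_1$ otherwise.

At each step the level rises by one with probability $\eta$, independently of everything else, and otherwise stays the same. Passing level $L$ ends the process. The target action keeps the lane. The other action changes lane with probability $q$ and otherwise terminates.

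Sample the sequence of levels in advance and condition on it. An agent can be in a given lane only if it started there or survived its first deviation. The concentrability is therefore at most
$$\max\Big\{\frac{p+q(1-p)}p,\ \frac{1-p+qp}{1-p}\Big\}=1+\frac{q(1-p)}p .$$

Let $\ell_t$ be the level at time $t$ in this sequence. Put $\gamma'=\gamma(1-\eta)$ and $\lambda'=1/(1-\gamma')$. Define $\omega_u=\gamma^u\Pr(\ell_u=L)$. This is zero for $u<L-1$, and otherwise
$$\omega_u=\binom u{L-1}(\gamma\eta)^{L-1}(\gamma')^{u-L+1}.$$
Then $\mu(x_L)=p\sum_u\omega_u$. Let $T$ be a random variable with $\Pr(T=u+1)$ proportional to $\omega_u$. By the formula for $\omega_u$, it is distributed as a sum of $L$ independent geometric variables on $\{1,2,\dots\}$, each with mean $\lambda'$.

Let $f$ be the flux of the policy that always deviates. Under this policy, the probability of $x_l$ at time $t$ is $q^tp_t\Pr(\ell_t=l)$, where $p_t=p$ for even $t$ and $p_t=1-p$ for odd $t$. The target policy never reaches $x_L$ from the $y$-lane. So for the deviation $a$ we have $B((x_l,a),x_L)=N(x_l,x_L)$. By the Markov property,
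$$(fB^+)(x_L)\ge\sum_tq^tp_t\sum_l\gamma^t\Pr(\ell_t=l)N(x_l,x_L)=\sum_tq^tp_t\sum_{u\ge t}\omega_u .$$
Dividing by $\mu(x_L)$ gives
$$\tau\ge\frac1p\,\mathbb E\sum_{t=0}^{T-1}q^tp_t. \tag{9}$$

**Case 1: $\kappa<2$.** Take $p=1/2$ and $q=\kappa-1$. The concentrability is at most $\kappa$, and
$$\mathbb E\,q^T=\Big(\frac q{q+\lambda'(1-q)}\Big)^L\le\big(1+\lambda'(1-q)\big)^{-L}\le\frac1{1+L\lambda'(1-q)}.$$
By (9),
$$\tau\ge\frac{1-\mathbb E\,q^T}{1-q}\ge\frac1{2-\kappa+1/(L\lambda')}.$$

**Case 2: $\kappa\ge2$.** Take $p=1/\kappa$ and $q=1$. The concentrability is again at most $\kappa$. Consecutive values of $p_t$ sum to one, and $T\ge L\ge2$. So (9) gives
$$\tau\ge\kappa\,\mathbb E\lfloor T/2\rfloor\ge\kappa\,\mathbb E[T]/3=\kappa L\lambda'/3 .$$

In both cases, let $\eta\to0$, so that $\lambda'\to\lambda$. □

For $\kappa>1$, termination is not essential to this example. It can be replaced by one extra absorbing state with initial probability $1/\kappa$, with the other initial probabilities scaled down accordingly.

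### B.2 Upper Bounds

Dropping some deviations from a flux need not leave a flux, because the dropped deviations may be the ones that lead to the others. When $\kappa<2$, a rescaling by $2-\kappa$ repairs this. The next lemma holds for arbitrary discount factors.

**Lemma B.3.** *Suppose the concentrability is at most $\kappa<2$. If $f\in F_i$ and $0\le f'\le f$, then $f'B_i\le\mu_i/(2-\kappa)$.*

*Proof.* Put $f''=f-f'$. Let $t\ge1$ be the least number such that $f'B_i\le t\mu_i$ and $f''B_i\le t\mu_i$. We show that $t\le1/(2-\kappa)$. This is clear if $t=1$.

If $t>1$, one of the vectors $f'B_i$ and $f''B_i$ equals $t\mu_i(s)$ at some state $s$. By Lemma 3.2(c) and $\lambda_i\underline d\le\mu_i$, the other is at least $(1-\kappa)t\mu_i(s)$ there. Adding the two gives
$$\mu_i(s)\ge(fB_i)(s)\ge(2-\kappa)\,t\,\mu_i(s).\qquad\square$$

**Lemma B.4.** *If the concentrability is at most $\kappa$, then $\tau\le\kappa\lambda|S|$. If moreover $\kappa<2$, then $\tau\le1/(2-\kappa)$.*

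*Proof.* Fix a state $x$ and a policy $\pi$ with flux $f$. Let $T_s$ be the time of the first visit to $s$ under $\pi$, with $\gamma^\infty=0$. Then $\mu^\pi(s)\le\lambda\,\mathbb E[\gamma^{T_s}]$.

Consider the policy that follows $\pi$ until time $T_s$ and follows $\pi^\star$ from then on. Its occupancy of $x$ is at least $\mathbb E[\gamma^{T_s}]N(s,x)$ and at most $\kappa\mu(x)$. Since $B^+((s,a),x)\le N(s,x)$, we obtain
$$(fB^+)(x)\le\sum_s\mu^\pi(s)N(s,x)\le\kappa\lambda|S|\,\mu(x).$$

For the second bound, let $f'$ agree with $f$ on the pairs where $B(\cdot,x)>0$ and be zero elsewhere. Then $(fB^+)(x)=(f'B)(x)$, and Lemma B.3 applies. □

### B.3 Proofs of the Theorems

*Proof of Theorem 5.1.* Lemma B.1 gives $\mathrm{PoWEF}=n$ and $\mathrm{PoEF}=\mathrm{PoSEF}=n\sup\tau$. For the lower bounds, apply Lemma B.2 with $L=\lfloor m/4\rfloor$, which is at least $2$ and at least $m/8$. For the upper bounds, apply Lemma B.4 with $|S|\le m/2$. □

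*Proof of Theorem 5.2.* Let $K=(\gamma+(1-\gamma)\zeta)/((1-\gamma^2)\zeta)$. By Lemma B.1, it suffices to show that the largest possible $\tau$ is $K$.

For the lower bound, take two states $x,y$ with $\mathbf z=(\zeta,1-\zeta)$. The target action always leads to $y$, and the other action $a$ changes state. Then $\mu(x)=\zeta$ and $B((x,a),x)=1$. Always deviating gives
$$f(x,a)=\frac{\zeta+\gamma(1-\zeta)}{1-\gamma^2}=K\zeta,$$
so $\tau\ge K$.

For the upper bound, take any environment with $\mathbf z\ge\zeta$ and a policy $\pi$ with flux $f$. The quantity
$$E(s)=\sum_a\mu^\pi(s,a)\big(1-\gamma P(s,a,s)\big)$$
is the expected discounted number of entries into $s$, where starting at $s$ counts as an entry. Successive entries are at least two steps apart. Therefore
$$E(s)\le\frac{\mathbf z(s)+\gamma(1-\mathbf z(s))}{1-\gamma^2}\le K\mathbf z(s).$$
Since $N\ge0$, we have $B^+((s,a),x)\le(1-\gamma P(s,a,s))N(s,x)$. Hence
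$$(fB^+)(x)\le\sum_sE(s)N(s,x)\le K\mu(x).\qquad\square$$

## C PoF Bounds with Different Discount Factors

*Proof of Theorem 5.3.* **Lower bound.** Let $1<\beta<\kappa<n/(n-1)$. Use the environment of Lemma 4.3 with $k=n$, and the rewards $R^{s_1,M}$. For small $\eta$, the concentrability is at most $\kappa$. Moreover, $\bar\psi=\max_s\psi(s)$ tends to $n-(n-1)\beta>0$, so we may assume that $\bar\psi>0$.

By Lemma 3.3 and (4), every EF scheme satisfies, for each $j$,
$$\bar\psi\cdot\mathbf z\delta_j\ge\sum_i\theta_if^iB_i\delta_j\ge M\theta_1(f^1B_1)(s_1)-\epsilon\sum_i\theta_if^i\mathbf 1 .$$
The policy with flux $f^1$ never takes the target action at $s_1$. Hence $\theta_1(f^1B_1)(s_1)=\theta_1\mu_1(s_1)=\mathbf z(s_1)$.

The payment of the scheme is $\sum_j\mathbf z\delta_j/\theta_j$, while $\sum_iC_i\le M\mathbf z(s_1)/\theta_1$. Letting $M\to\infty$ shows that the supremum of the price in this environment is at least
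$$\frac1{\bar\psi}\sum_j\frac{\theta_1}{\theta_j}=\frac{\Lambda}{\lambda_{\min}}\cdot\frac{1+o(1)}{n-(n-1)\beta}\qquad(\eta\to0).$$
Here we used $\lambda_j\theta_j\to1$ and $\lambda_{\min}=\lambda_1$. Since $\beta$ can be arbitrarily close to $\kappa$, the coefficient is optimal.

**Upper bounds.** It suffices to treat SEF. Let $(f^i)_i$ be feasible in (5), and put
$$t^\ast=\frac{\Lambda}{\lambda_{\min}\,(k-(k-1)\kappa)}.$$
By (6), every class $c$ satisfies $f^c/t^\ast\in F_c$. If $k=n$, each class is a single agent, so $f^iB_i\le t^\ast\mu_i$. In general, $\kappa<2$ and $0\le f^i\le f^c$ for $i\in c$, so Lemma B.3 gives $f^iB_i\le t^\ast\mu_i/(2-\kappa)$.

By Lemma 3.2(c), the dual objective is at most $t^\ast\sum_iC_i$ in the first case and $t^\ast\sum_iC_i/(2-\kappa)$ in the second. Strong duality gives both bounds. □

*Proof of Theorem 5.4.* Use the two-state instance from the proof of Theorem 4.4, with the given discount factors and $0\le q<\kappa-1$. For small $\xi$, its concentrability is at most $(1+q)/\sigma_1\le\kappa$.

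Every feasible WEF scheme satisfies (7). Adding those two inequalities, and using $\gamma_1\ge\gamma_2$ and $\sigma_2\ge\sigma_1$, gives
$$x_1+\sigma_1y_1\ge\frac{\sigma_1}{1-\gamma_2q}.$$
By WEF, agent $i$ is paid at least $\mu_i\delta_1\ge\frac{\lambda_i}2(x_1+\sigma_1y_1)$. By (4), $\sum_iC_i\le\lambda_1\sigma_1/2$. The price is therefore at least $\Lambda/(\lambda_1(1-\gamma_2q))$. Letting $q\uparrow\kappa-1$ completes the proof. □
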